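# THE CRITICAL JUMP SIZE FOR HALF-SPACE CHANGE-POINT ESTIMATION IN NONSTATIONARY SEQUENCES

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^d$ whose marginal law switches from an unknown $P$ to an unknown $Q$ at time $n\theta$, with $\theta$ bounded away from 0 and 1. Suppose that $P$ and $Q$ differ by at least $b$ on some half-space, and that the only restriction on dependence is an algebraic variance bound for the partial sums of each half-space indicator. We determine when $\theta$ can be estimated uniformly over this class. On the line the rate $1/n$ is attainable for every $b>0$. In the plane it is attainable for $b>1/2$, while for $b\le1/2$ no estimator is uniformly consistent. For $d\ge3$ no estimator is uniformly consistent even when $b=1$. The lower bounds use marginals that vary with $n$, and sequences all of whose one-dimensional projections are exactly independent. We also give a counterexample, with fixed marginals, to the bracketing theorem of Ben Hariz, Wylie and Zhang as stated.

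## 1. Introduction

A nonparametric change-point estimator compares the observations on the two sides of a candidate location through a family of functions. For vector observations the half-space indicators are a natural family. They give the largest Kolmogorov–Smirnov distance between one-dimensional projections, which is affine invariant and needs no moments. We ask whether a change in this distance can be located when dependence is controlled one projection at a time.

For independent data, Carlstein [5] introduced nonparametric estimators, and Dümbgen [6] obtained the rate $O_p(n^{-1})$ for Vapnik–Chervonenkis (VC) classes, which include half-spaces. Nearly minimax localization rates are known in the Kolmogorov–Smirnov distance [8] and for multivariate densities [9]. The multivariate problem has also been studied under mixing conditions [7].

Ben Hariz, Wylie and Zhang [2] proposed a much weaker dependence assumption. For each single $f$ in the family, they ask only that the correlations of $(f(X_i))$ decay algebraically. Their Corollary 2 asserts that this condition and finite bracketing numbers give the rate $O_p(n^{-1})$ for any jump bounded away from zero. Later work would suggest a distribution-free version for half-spaces. Countable VC classes satisfy uniform laws for all stationary ergodic sequences [1, 12], and half-spaces have bracketing numbers that are bounded uniformly over all finite point sets [4].

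We show that the distribution-free statement holds only above a critical jump size. This size is 0 on the line, $1/2$ in the plane and 1 in higher dimensions. In $\mathbb R^3$ the data may carry essentially no information about the change-point, although $P$ and $Q$ lie on opposite sides of a plane and every projection is an independent sequence. The obstruction disappears in all dimensions if the assumption is extended to intersections of two half-spaces. A separate example shows that Theorem 2 and Corollary 2 of [2] need an additional hypothesis.

The closest precedent we know for the lower bounds is Zaitsev's example [14] of distant planar laws with uniformly close projections. To make our projections exactly independent we use uniform scale mixtures, as in the generalized unimodality of Olshen and Savage [11].

## 2. Main results

Fix $0<\kappa<1/2$. We observe $X_1,\dots,X_n\in\mathbb R^d$ with

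$$\mathscr L(X_i)=\begin{cases}P,& i\le\tau,\\ Q,& i>\tau.\end{cases}$$

The integer $\tau=n\theta$ is assumed *admissible*, meaning that $\kappa n\le\tau\le(1-\kappa)n$. Let $T_n$ be the number of admissible integers, and suppose $T_n\ge2$. As in [2], the marginals and the joint law may depend on $n$. The jump is measured by

$$\|P-Q\|=\sup_H|P(H)-Q(H)|,$$

where $H$ ranges over open and closed half-spaces. Fix also $C\ge1$ and $0<\rho<1$.

ASSUMPTION 1 (for a family $\mathcal F$). For each $f\in\mathcal F$ and each block $B$ of consecutive indices,

$$\operatorname{Var}\Big(\sum_{i\in B}f(X_i)\Big)\le C|B|^{2-\rho}.\tag{2.1}$$

This is condition (2.18) of [2]. For indicators it follows, with suitable $C$ and $\rho$, from algebraic decay of correlations.

Let $\mathcal P_n(d,b)$ be the class of such sequences for which $\|P-Q\|\ge b$ and Assumption 1 holds for half-space indicators. Let $\mathcal P_n^0(d,b)$ be the subclass with *independent projections*: for each $u\in\mathbb R^d$, the variables $\langle u,X_1\rangle,\dots,\langle u,X_n\rangle$ are mutually independent. In this subclass all the correlations that [2] restricts are zero. The lower bounds below allow randomized estimators.

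THEOREM 1. *Let $d\ge3$. For every estimator $\hat\tau$ and every integer $m\ge0$,*

$$\sup_{\mathcal P_n^0(d,1)}\mathbb P(|\hat\tau-\tau|>m)\ge1-\frac{2m+1}{T_n}.\tag{2.2}$$

Thus, in the worst case, no estimator does substantially better than a random guess. In the plane the answer depends on the jump.

THEOREM 2. *Let $d=2$.*

(a) *If $b\le1/2$, every estimator satisfies*

$$\sup_{\mathcal P_n^0(2,b)}\mathbb P\Big(|\hat\tau-\tau|\ge\frac{T_n-1}2\Big)\ge\frac12.$$

(b) *If $b>1/2$, there are an estimator, depending only on $b$ and $\kappa$, and a constant $K=K(b,\kappa,C,\rho)$ such that for all $n$ and all $m\ge1$,*

$$\sup_{\mathcal P_n(2,b)}\mathbb P(|\hat\tau-\tau|\ge m)\le Km^{-\rho}.\tag{2.3}$$

The next theorem gives a strengthening of the assumption that removes the threshold.

THEOREM 3. *Let $d\ge1$ and $b>0$. Consider the sequences in $\mathcal P_n(d,b)$ that also satisfy Assumption 1 for indicators of intersections of two half-spaces. Over this subclass, an estimator depending only on $b,\kappa,d$ satisfies the bound in* (2.3), *with $K$ depending also on $d$.*

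On the line the additional condition is automatic, with $4C$ in place of $C$, because an interval is a difference of half-lines. We therefore have a complete classification.

COROLLARY 1. *Put $b_1=0$, $b_2=1/2$ and $b_d=1$ for $d\ge3$, and let $0<b\le1$. If $b>b_d$, some estimator satisfies $\hat\tau/n-\theta=O_p(n^{-1})$ uniformly over $\mathcal P_n(d,b)$. If $b\le b_d$, no estimator of $\theta$ is uniformly consistent, even over $\mathcal P_n^0(d,b)$.*

REMARK 1. The marginals in our lower bounds have bounded support, and their mass is spread over more and more scales as $n$ grows. Some dependence on $n$ is unavoidable. For fixed $P\ne Q$, Theorem 1 of [2], applied to a countable determining family of half-spaces, gives the rate $1/n$. We do not claim that one system of brackets serves for all $n$, as Assumption 2 of [2] requires. The example in Section 3 does meet that requirement.

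REMARK 2. The estimators in Theorems 2(b) and 3 show what is statistically possible. They are not designed for practical computation.

The mechanism is as follows. Place all the observations very near one random line through the origin, on both sides of the origin and at widely varying distances from it. A fixed projection multiplies them by a common cosine, which is almost impossible to notice. The projection normal to the line is exceptional, and it can display a false change. In three dimensions there is a circle of normal directions, with room for a false change at every location. In the plane there is one normal direction for each line. Two competing changes must then share the available probability mass, and their sizes cannot both exceed $1/2$.

## 3. A counterexample with fixed marginals

The estimator $\hat\theta_n$ of [2] maximizes over $t=k/n$ the quantity

$$[t(1-t)]^{1-\gamma}\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i\le k}f(X_i)-\frac1{n-k}\sum_{i>k}f(X_i)\Big|,\qquad0\le\gamma<1.\tag{3.1}$$

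On the circle $\mathbb R/\mathbb Z$, let $\mathcal F$ consist of the indicators of the semicircles $[s,s+1/2)$. Let $P$ be uniform, and let $Q$ have density $5/4$ on $[0,1/2)$ and $3/4$ elsewhere. Then $\sup_{\mathcal F}|Pf-Qf|=1/8$, and $\mathcal F$ has finite bracketing numbers in $L^1(P+Q)$.

PROPOSITION 1. *There are sequences with these marginals and $\theta=3/4$ such that $(f(X_i))_{i\le n}$ is independent for every $f\in\mathcal F$, but $\mathbb P(|\hat\theta_n-\theta|\le\eta)\to0$ for some $\eta>0$.*

PROOF. Let $k=\lfloor n/4\rfloor\ge2$. Take $U$ uniform on the circle and, independently, $\sigma$ uniform among the nonconstant vectors in $\{0,1\}^k$. Set

$$X_i=U+\sigma_i(1/2-2^{-k}),\qquad i\le k.$$

Draw all later observations independently with the required marginals.

A fixed semicircle contains both $U$ and $U+1/2-2^{-k}$ with probability $2^{-k}$, and neither with the same probability. Otherwise its indicator vector is $\sigma$ or $1-\sigma$. That vector is therefore uniform on $\{0,1\}^k$, which proves independence.

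The first $k$ observations all lie in $[U,U+1/2)$. By the Glivenko–Cantelli theorem for the remaining observations, the supremum in (3.1) at $k$ is at least $1-13/24-o_p(1)=11/24-o_p(1)$. For $|t-3/4|\le\eta$ it is at most $1/6+1/8+O(\eta)+o_p(1)=7/24+O(\eta)+o_p(1)$, uniformly in $t$. The weights at $1/4$ and $3/4$ are equal, so the claim follows for small $\eta$. □

All the hypotheses of Corollary 2 of [2] hold here, so that corollary and Theorem 2 of [2] are false as stated. Their proof applies a maximal inequality to the widths of the brackets, in (4.18) and (4.33), and these functions need not belong to $\mathcal F$. The difficulty does not arise for half-lines, or for the subordinated Gaussian sequences of their Example 4.

## 4. Proofs

We give three lemmas, then the lower bounds, then the planar geometry, and finally the estimators. The letter $K$ denotes a constant that may change from line to line. The first lemma is a standard consequence of the maximal inequality of Móricz [10].

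LEMMA 1. *Let $(Y_i)$ be a finite centered sequence with $\mathbb E(\sum_{i\in B}Y_i)^2\le L|B|^{2-\rho}$ for all blocks $B$. Then*

$$\mathbb P\Big(\max_{k\ge m}k^{-1}|Y_1+\dots+Y_k|>\eta\Big)\le K_\rho L\eta^{-2}m^{-\rho}.$$

PROOF. By binary decomposition, the $L^2$ norm of $\max_{k\le2^J}|Y_1+\dots+Y_k|$ is at most

$$\sum_{j=0}^J(2^{J-j}L2^{j(2-\rho)})^{1/2}\le K_\rho L^{1/2}2^{J(1-\rho/2)}.$$

Apply Chebyshev's inequality on each range $2^{J-1}<k\le2^J$ and sum over $2^J\ge m$. □

The second lemma is a form of Radon inversion.

LEMMA 2. *Every $\phi\in C_c^\infty(\mathbb R^2)$ is the integral of half-plane indicators against a finite signed measure.*

PROOF. Fourier inversion in polar coordinates gives $\phi(\zeta)=\int_{|u|=1}\psi_u(\langle u,\zeta\rangle)\,du$, where $\hat\psi_u(\omega)$ is a constant multiple of $|\omega|\hat\phi(\omega u)$. The transform of $\psi_u'$ and the derivative of that transform are bounded in $L^2$, uniformly in $u$. Hence $\psi_u'$ is bounded in $L^1$. Since $\psi_u$ vanishes at infinity, $\psi_u(t)=\int\psi_u'(s)\mathbb 1_{t\ge s}\,ds$. □

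The third lemma hides arbitrary data in a random normal direction. Fix $n\ge2$ and $0<a<1/4$. Let $\lambda$ have density $(a/2n)|y|^{a/n-1}$ on $(-1,1)$, and put $\Lambda=\lambda^{\otimes n}$. Call a planar sequence $(V_i)_{i\le n}$ *white* if $(\langle u,V_i\rangle)_i$ has law $\Lambda$ for every unit vector $u$. By the Cramér–Wold theorem, all terms of all white sequences have one and the same law, which we denote by $\Gamma$.

LEMMA 3. *Let $(Z,c)\in\mathbb R^n\times\mathbb R^n$ have a density. Independently, let $Y\sim\Lambda$ and let $\Theta$ be a uniform rotation of the plane. Put $V_i^\delta=\Theta(Y_i,\delta c_i)$. For all sufficiently small $\delta>0$ there is a sequence $V$, white conditionally on $Z$, such that the laws of $(Z,V)$ and $(Z,V^\delta)$ are within $4a$ in total variation.*

PROOF. Simple $L^1$-valued functions are dense, and so is $C_c^1$ in $L^1$. At a cost $a$ in total variation, and without changing the law of $Z$, we may therefore suppose that the conditional density of $c$ given $Z$ takes finitely many values, all in $C_c^1$. It remains to obtain the bound $3a$ when $Z$ is absent and $c$ has a density $g\in C_c^1$.

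For a real random variable $A$ and a finite signed measure $\nu$, write $A\circ\nu$ for the image of $\mathscr L(A)\otimes\nu$ under $(t,y)\mapsto ty$. Let $U$ be uniform on $(0,1)$, and let $\vartheta$ be a uniform angle. Let $\Omega$ be the planar projection of a uniform point of the unit sphere in $\mathbb R^3$, and let $\varrho$ be its length. Each unit projection of $\Omega$ is uniform on $[-1,1]$. So for a symmetric measure $\nu\ge0$ on $\mathbb R^n$ and $y\sim\nu$:

- every unit projection of $(y_i\Omega)_i$ has law $U\circ\nu$;
- every unit projection of $(\Theta(y_i,0))_i$ has law $\cos\vartheta\circ\nu$.

*Step 1.* Write $|y|$ for the maximum norm and $\varphi$ for the density of $\Lambda$. On the unit cube, $\varphi$ is homogeneous of degree $a-n$, and $\varphi(y)\ge(a/2n)^n|y|^{a-n}$. Thus $|Y|$ is independent of $Y/|Y|$, and

$$\mathbb E|Y|^s=\frac a{a+s}=\frac1{1+s}\Big(a+(1-a)\frac a{a+s}\Big),\qquad s\ge0.$$

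It follows that $\Lambda=U\circ\nu$, where $\nu=a\mathscr L(Y/|Y|)+(1-a)\Lambda$.

The density of $\varrho\circ\Lambda$ is $\varphi(y)\mathbb E[\varrho^{-a}\mathbb 1_{\varrho>|y|}]\ge(1-|y|)\varphi(y)$. So both $\Lambda$ and $\varrho\circ\nu$ dominate $(1-a)(1-|y|)\varphi(y)$, whose integral is $(1-a)/(1+a)>1-2a$. Below this function choose an even $C^1$ function $h\ge0$, compactly supported in the open cube, with $\int h\ge1-2a$.

*Step 2.* Put $p(y,c)=h(y)g(c)$ and $q(\zeta)=-(2n-1)p(\zeta)-\langle\zeta,\nabla p(\zeta)\rangle$. Then $q$ is continuous with compact support. Integrating the derivative of $t^{2n-1}p(t\zeta)$ over $t\ge1$ shows that $p=U\circ q$.

Let $\Pi_{\delta,\vartheta}q$ be the density of the image of $q$ under $(y,c)\mapsto y\cos\vartheta+\delta c\sin\vartheta$. Let $\Pi_\delta q$ be its average over $\vartheta$, which is an even function. Then $\Pi_\delta p=U\circ\Pi_\delta q$. We claim that

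$$\sup_{y\ne0}|y|^{n-a}|\Pi_\delta q(y)-\Pi_0q(y)|\to0\qquad\text{as }\delta\to0.\tag{4.1}$$

With $t=\max(|\cos\vartheta|,\delta|\sin\vartheta|)$, the function $\Pi_{\delta,\vartheta}q$ is bounded by $Kt^{-n}$ and supported in $|y|\le Kt$, where $K$ depends only on $q$. Hence $|y|^{n-a}|\Pi_{\delta,\vartheta}q(y)|\le K|\cos\vartheta|^{-a}$, which is integrable in $\vartheta$. When $\cos\vartheta\ne0$,

$$\Pi_{\delta,\vartheta}q(y)=|\cos\vartheta|^{-n}\int q\Big(\frac{y-\delta c\sin\vartheta}{\cos\vartheta},c\Big)\,dc$$

converges uniformly in $y$ as $\delta\to0$. Dominated convergence gives (4.1).

*Step 3.* For small $\delta$, both functions in (4.1) vanish outside the cube, and $|\Pi_\delta q-\Pi_0q|\le a\varphi$. Since $\nu\ge(1-a)\Lambda$, the symmetric measure

$$\nu'=a\nu+(1-a)(\Pi_0q-\Pi_\delta q)$$

is nonnegative. Using $\cos\vartheta\circ(\varrho\circ\nu)=\Lambda$ and $\cos\vartheta\circ h=\Pi_0p$, we obtain

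$$\Lambda=(1-a)\Pi_\delta p+(1-a)\cos\vartheta\circ(\varrho\circ\nu-h)+U\circ\nu'.$$

Each term on the right is the common image, under all unit projections, of a nonnegative measure on $(\mathbb R^2)^n$. For the last two terms, use the two constructions above. For the first, take $(\Theta(y_i,\delta c_i))_i$ with $(y,c)\sim(1-a)p$. The sum of the three measures is the law of a white sequence. The first has mass at least $1-3a$ and is also dominated by $\mathscr L(V^\delta)$. □

### 4.1. Lower bound proofs

PROOF OF THEOREM 1. Padding with zeros reduces the problem to $d=3$. Take the following variables independently: $Y\sim\Lambda$, angles $\phi_i$ uniform on $((i-1)\pi/n,i\pi/n)$, variables $M_i$ with $\log M_i$ uniform on $[0,n/a]$, and a uniform rotation $O$ of $\mathbb R^3$. Let $\mathbb M$ be the law of

$$\big(O(Y_i,\ \delta M_i\cos\phi_i,\ \delta M_i\sin\phi_i)\big)_{i\le n}.$$

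We show that $\mathbb M$ is almost compatible with every admissible $\tau$.

Fix $\tau$. By the invariance of $O$, we may replace $\phi_i$ by $\psi_i=\phi_i-\pi\tau/n$. Note that $\sin\psi_i$ is negative for $i\le\tau$ and positive for $i>\tau$. Next replace $M_i$ by $M_i/|\sin\psi_i|$. This changes the law in total variation by at most

$$\frac an\sum_i\mathbb E\big|\log|\sin\psi_i|\big|=a\log2.$$

The sequence is now $O(Y_i,\delta c_i,\delta Z_i)$, where $Z_i=M_i\operatorname{sign}\psi_i$ and $c_i=Z_i\cot\psi_i$. By invariance again, it has the law of $(O(V_i^\delta,\delta Z_i))_i$.

Choose $\delta$ so small that Lemma 3 applies for every $\tau$, and put $X_i^\tau=(V_i,\delta Z_i)$. The law of $(OX_i^\tau)_i$ is within $5a$ of $\mathbb M$.

The law of $X_i^\tau$ is $\Gamma\otimes\mathscr L(-\delta M_1)$ for $i\le\tau$ and $\Gamma\otimes\mathscr L(\delta M_1)$ for $i>\tau$. These laws lie on opposite sides of a plane. For each $u\in\mathbb R^2$, the sequence $(\langle u,V_i\rangle)_i$ is i.i.d. and independent of $Z$, and the $Z_i$ are independent. So $X^\tau$ has independent projections, and every fixed rotation of it belongs to $\mathcal P_n^0(3,1)$.

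For any estimator, $\sum_\tau\mathbb M(|\hat\tau-\tau|\le m)\le2m+1$. Hence for some $\tau$ and some fixed rotation of $X^\tau$, the probability that $|\hat\tau-\tau|\le m$ is at most $(2m+1)/T_n+5a$. Let $a\to0$. □

PROOF OF THEOREM 2(a). Apply Lemma 3 with $c_i$ i.i.d. uniform on $(0,1)$, ignoring $Z$. Let $F$ be the law of $(Y_1,\delta c_1)$. Every rotation of $F$ gives mass 1 to an open half-plane of $\Gamma$-mass $1/2$.

Let $\tau_1<\tau_2$ be the extreme admissible integers, and let $\Theta_1,\Theta_2$ be independent uniform rotations. Given these, draw independent observations with law $\Theta_1F$ up to $\tau_1$, law $\Gamma$ on $(\tau_1,\tau_2]$, and law $\Theta_2F$ after $\tau_2$. Call the resulting law $\mathbb M$.

Replacing the last block by the corresponding terms of an independent white sequence changes $\mathbb M$ by at most $4a$. Conditionally on $\Theta_1$, the new sequence belongs to $\mathcal P_n^0(2,1/2)$ and has change-point $\tau_1$. Replacing the first block instead, and conditioning on $\Theta_2$, gives change-point $\tau_2$.

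One of the two events $\{|\hat\tau-\tau_j|\ge(\tau_2-\tau_1)/2\}$ has $\mathbb M$-probability at least $1/2$. Let $a\to0$. □

### 4.2. Two competing changes in the plane

In this subsection every constant $K$ is absolute. A *description* is a pair $(P,Q)$ of finitely supported probability measures on $\mathbb R^2$. It determines four finite sets:

- $\mathcal N$, the union of the two supports;
- $D$, consisting of the slopes $0$ and $\infty$ and the slopes of lines through two points of $\mathcal N$;
- $\mathcal N'\supset\mathcal N$, the intersection points of pairs of nonparallel lines that each meet $\mathcal N$ and have slopes in $D$;
- $S$, consisting of $D$ and the slopes of lines through two points of $\mathcal N'$.

A *strip* $\Sigma$ is the closed region between two distinct parallel lines. We write $\Sigma^*$ for the strip with the same central line and twice the width. Given $\varepsilon>0$, a probability measure $\mu$ *fits* $F\in\{P,Q\}$ if the following hold.

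(F1) No line has mass greater than $\varepsilon$ under $\mu$ or $F$.

(F2) $|\mu(H)-F(H)|\le\varepsilon$ for every half-plane $H$ with slope in $S$.

(F3) For all nonparallel strips $\Sigma_1,\Sigma_2$ with slopes in $S$,

$$\mu(\Sigma_1\cap\Sigma_2)\le F(\Sigma_1^*\cap\Sigma_2^*)+\varepsilon,\qquad\mu(\Sigma_1\setminus\Sigma_2^*)\le F(\Sigma_1^*\setminus\Sigma_2)+\varepsilon.$$

PROPOSITION 2. *For each $b>1/2$ there is $\varepsilon>0$ for which the following is impossible: two descriptions satisfy $\|P_i-Q_i\|\ge b$, and three probability measures $\mu_1,\mu_2,\mu_3$ fit $P_1,Q_1,Q_1$, respectively, in the first description and $P_2,P_2,Q_2$, respectively, in the second.*

We need some notation and two lemmas. Put $l_s(x,y)=y-sx$. A *gap* is a component $I$ of $\mathbb R\setminus S$. All the forms $l_s$, $s\in I$, put $\mathcal N$ in the same strict order. Join the points of $\mathcal N$ in that order, and add a downward vertical ray at the first and an upward one at the last. We call this curve the *spine* of $I$. It meets every line with slope in $I$.

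For an interval $R$ of slopes, let $W(z,R)$ be the open double wedge of points $\zeta\ne z$ for which $\zeta-z$ has slope in the interior of $R$. Such a wedge can carry substantial mass. The next lemma shows that over a gap this mass must be spread over many scales.

LEMMA 4. *Let $\mu$ fit $P$ or $Q$. Let $z$ lie on the spine of a gap $I$, and let $\xi$ be a nonzero linear form whose kernel has slope outside $I$. Then for all $r>0$,*

$$\mu\{\zeta\in W(z,I):r\le|\xi(\zeta-z)|\le2r\}\le K\varepsilon.\tag{4.2}$$

PROOF. It suffices to treat one of the two cones of the wedge. Write it as $z+W$, where $W=\{\xi_1>0,\xi_2>0\}$ and the kernels of $\xi_1,\xi_2$ have the endpoints of $I$ as slopes. Up to sign, $\xi=\alpha_1\xi_1+\alpha_2\xi_2$ with $\alpha_i\ge0$. If $\xi\in[r,2r]$ at a point of $W$, then some $\alpha_i\xi_i$ lies in $[r/2,2r]$. By symmetry we may therefore take $\xi=\xi_1$.

*Case 1: $z\in\mathcal N$.* Take $z$ as the origin. Let $J\supset I$ be a component of $\mathbb R\setminus D$, and write the cone of $W(0,J)$ containing $W$ as $\{u>0,v>0\}$. Scale the forms $u,v$ so that the ray $u=v>0$ lies in $W$. By the definitions of $D$ and $S$,

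$$uv\le0\text{ on }\mathcal N,\qquad W\cap\mathcal N'=\varnothing.\tag{4.3}$$

Suppose that $\zeta\in W$ and $u(\zeta)\le r\le v(\zeta)$. If there were $u_0\in u(\mathcal N)\cap[u(\zeta),r]$ and $v_0\in v(\mathcal N)\cap[r,v(\zeta)]$, we would have $u(\zeta)/v(\zeta)\le u_0/v_0\le1$. The point of $\mathcal N'$ with coordinates $(u_0,v_0)$ would then lie in $W$, contrary to (4.3).

Hence $u(\zeta)$ and $r$ lie in one component of $\mathbb R\setminus u(\mathcal N)$, or $v(\zeta)$ and $r$ lie in one component of $\mathbb R\setminus v(\mathcal N)$. The same holds if $v(\zeta)\le r\le u(\zeta)$. By (F2), the points of $W$ at which $r$ lies between $u$ and $v$ have mass at most $4\varepsilon$. Applying this at $r$ and at $2r$ gives

$$\mu(W\cap\{r\le u\le2r\})\le8\varepsilon+\mu\{u,v\in[r,2r]\}\le9\varepsilon.\tag{4.4}$$

The last step uses (F3), since $\{u,v\in[r/2,5r/2]\}$ misses $\mathcal N$.

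After scaling, and exchanging $u$ and $v$ if needed, $\xi_1=u-tv$ with $0\le t<1$. If $t=0$, then (4.4) is the required bound. Otherwise put $\Sigma_1=\{r\le\xi_1\le2r\}$ and $\Sigma_2=\{|u|\le5r/2\}$. By (4.3), $|u|\le|\xi_1|$ on $\mathcal N$, so $\Sigma_1^*\setminus\Sigma_2$ misses $\mathcal N$. Thus (F3) gives $\mu(\Sigma_1\cap\{|u|>5r\})\le\varepsilon$. The rest of $W\cap\Sigma_1$ has $r\le u\le5r$, and three applications of (4.4) finish this case.

*Case 2: other points of the spine.* Up to positive factors and a common sign, the forms $l_s$, $s\in I$, are the forms $\xi_1-t\xi_2$, $t>0$. Hence $\xi_1$ and $\xi_2$ are weakly monotone along the spine, in opposite directions. If $z$ lies on one of the two rays, $z+W$ is therefore contained in an open half-plane that misses $\mathcal N$ and has slope in $S$. Then (F2) applies.

Otherwise $z$ lies between consecutive points $z',z''$ of $\mathcal N$, labeled so that $\xi_1(z')\le\xi_1(z'')$. For $i=1,2$, the closed set on which $\xi_i$ lies between $\xi_i(z')$ and $\xi_i(z'')$ has no point of $\mathcal N$ in its interior. By (F1) and (F2), its mass is at most $4\varepsilon$. Outside these two sets, $z+W$ and $z'+W$ coincide. With $h=\xi_1(z-z')\ge0$, the condition $\xi_1(\zeta-z)\in[r,2r]$ implies $\xi_1(\zeta-z')\in[r+h,2(r+h)]$. Now apply Case 1 at $z'$. □

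LEMMA 5. *Let $I,I'$ be gaps of the same or of different descriptions, and let $z,z'$ lie on their spines. Suppose $\mu$ fits a member of each description. If intervals $R\subset I$ and $R'\subset I'$ satisfy*

$$\sup I\le\inf R',\qquad\sup R\le\inf I',\tag{4.5}$$

*then $\mu(W(z,R)\cap W(z',R'))\le K\varepsilon$.*

PROOF. Put $p=\sup I$ and $q=\min(p,\inf I')$. Then $p\notin I$, $q\notin I'$, and $\sup R\le q\le p\le\inf R'$. For $\zeta$ in the intersection, write $w=\zeta-z$ and $w'=\zeta-z'$.

If the first coordinates $x(w)$ and $x(w')$ have opposite signs, their absolute values add up to $r_0=|x(z-z')|$. One of these absolute values then lies in $[r_0/2,r_0]$.

If they have the same sign, then $l_s(w)$ and $l_s(w')$ have opposite signs for $q\le s\le p$, and so

$$|l_s(w)|+|l_s(w')|=|l_s(z-z')|.$$

The first term increases with $s$ and the second decreases. Let $r_1=\max(|l_p(z-z')|,|l_q(z-z')|)$. Each of $|l_p(w)|$ and $|l_q(w')|$ is at most $r_1$, and their sum is at least $r_1$. One of them therefore lies in $[r_1/2,r_1]$.

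Since $r_0$ and $r_1$ do not depend on $\zeta$, the intersection is covered by four sets of the form (4.2). □

PROOF OF PROPOSITION 2. Suppose such descriptions and measures exist, and let $S_1,S_2$ be the two slope sets. Let $d_i(s)$ be the supremum of $|(P_i-Q_i)(H)|$ over half-planes of slope $s$. Define $e(s)$ in the same way from $\mu_1-\mu_3$. We use three facts.

(i) For $s\in S_i$, we have $|e(s)-d_i(s)|\le2\varepsilon$, by (F2).

(ii) For $s\in S_1\cap S_2$, and in particular for $s=\infty$, we have $d_1(s),d_2(s)\le4\varepsilon$. Indeed, $\mu_1,\mu_2$ both fit $P_2$, and $\mu_2,\mu_3$ both fit $Q_1$.

(iii) The function $d_i$ varies by at most $K\varepsilon$ on the closure of a gap of $S_i$. Indeed, the order of the support points is constant within the gap. At an endpoint it only acquires ties along lines, and (F1) bounds the mass of each line.

Put $\beta=(2b-1)/4$ and $k=\lceil4/\beta\rceil$. Throughout, $\varepsilon$ is small in terms of $\beta$.

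*Step 1: few gaps matter.* Call a gap $I$ of $S_2$ *active* if it contains some $s\in S_1$ with $d_1(s)\ge\beta$. There is then a half-plane $H$ of slope $s$ with $|(\mu_1-\mu_2)(H)|\ge\beta-2\varepsilon$. Let $z$ be the point where its boundary meets the spine of $I$. Rotate $H$ about $z$ until its slope is an endpoint of $I$. The difference is now at most $2\varepsilon$, so by (F1),

$$(\mu_1+\mu_2)(W(z,I))\ge\beta-K\varepsilon.$$

If there were $k$ active gaps, Lemma 5 and Bonferroni's inequality would give $2\ge k\beta-Kk^2\varepsilon$, which is false. So $S_2$ has fewer than $k$ active gaps. The same holds with the descriptions exchanged, using $\mu_2$ and $\mu_3$.

*Step 2: each change needs mass about $2b$.* By (iii), some $s^*\in S_1$ has $d_1(s^*)\ge b-K\varepsilon$. Take the maximal string of consecutive points of $S_1$ that contains $s^*$ and on which $d_1\ge\beta$. By (ii), it contains no point of $S_2$. By maximality and (iii), $d_1\le\beta+K\varepsilon$ at both of its ends.

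Group the points of the string according to the gap of $S_2$ containing them, and take the convex hull of each group. Split the hull containing $s^*$ at $s^*$. By Step 1, this gives at most $k$ closed intervals $R$, possibly degenerate. Let $s_R$ be the endpoint of $R$ nearer to $s^*$, and $t_R$ the other endpoint. Telescoping on both sides of $s^*$, with (i) and (iii), gives

$$\sum_R[e(s_R)-e(t_R)]\ge2(b-\beta)-Kk\varepsilon.$$

For each $R$, choose a half-plane of slope $s_R$ that attains $e(s_R)$ to within $\varepsilon$. Use the same one for the two intervals with $s_R=s^*$. Let $z_R$ be the point where its boundary meets the spine of the gap of $S_2$ containing $R$. Rotating the half-plane about $z_R$ to slope $t_R$ shows that $(\mu_1+\mu_3)(W(z_R,R))\ge e(s_R)-e(t_R)-K\varepsilon$. Therefore

$$\sum_R(\mu_1+\mu_3)(W(z_R,R))\ge2(b-\beta)-Kk\varepsilon.\tag{4.6}$$

Exchanging the descriptions gives a second family of at most $k$ wedges satisfying (4.6).

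*Step 3: the wedges hardly overlap.* Within one family, the two wedges at $s^*$ have the same apex and are disjoint. Any other pair comes from distinct gaps of one description, so Lemma 5 applies.

Now take $R$ from the first family and $R'$ from the second. Then $R$ has its endpoints in $S_1$ and lies in a gap $I$ of $S_2$, while $R'$ has its endpoints in $S_2$ and lies in a gap $I'$ of $S_1$. Neither interval contains an endpoint of the other, so they are disjoint. If $R$ is on the left, then $\inf R'\in S_2$ and $\sup R\in S_1$ imply (4.5). The other order is symmetric. Lemma 5 applies again.

Since $\mu_1+\mu_3$ has total mass 2, Bonferroni's inequality gives

$$2\ge4(b-\beta)-Kk^2\varepsilon=2+4\beta-Kk^2\varepsilon.$$

This is false for small $\varepsilon$. □

### 4.3. Proofs of Theorems 2(b) and 3

The two proofs differ only in the meaning of "fits." For Theorem 2(b), choose $b'\in(1/2,b)$, and use (F1)–(F3) with the $\varepsilon$ that Proposition 2 gives for $b'$. For Theorem 3, put $b'=b/2$ and $\varepsilon=b/10$, and say that $\mu$ fits $F$ if $\|\mu-F\|\le\varepsilon$. With this second definition, the conclusion of Proposition 2 holds for $b'$ in $\mathbb R^d$ by the triangle inequality.

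We will choose a small $\eta>0$ and then a large integer $N$, both depending only on $b$ and $d$.

*The estimator.* Call an admissible integer $k$ *$m$-plausible* if there is a description $(P',Q')$, made of two empirical measures of $N$ points each, such that $\|P'-Q'\|\ge b'$ and:

- the empirical measures of the blocks $[1,j]$, $\kappa n\le j\le k$, and $(j,k]$, $0\le j\le k-m$, fit $P'$;
- those of the blocks $(j,n]$, $k\le j\le(1-\kappa)n$, and $(k,j]$, $k+m\le j\le n$, fit $Q'$.

Two $m$-plausible integers $k_1<k_2$ satisfy $k_2-k_1<m$. Otherwise the blocks $[1,k_1]$, $(k_1,k_2]$ and $(k_2,n]$ would contradict Proposition 2.

Take the least $m\in\{1,\dots,n\}$ for which an $m$-plausible integer exists, and let $\tilde\tau$ be the least such integer. If there is none, use a fixed admissible value. Plausibility is preserved when $m$ increases, so for $m\le n$,

$$\tau\text{ is }m\text{-plausible}\quad\Longrightarrow\quad|\tilde\tau-\tau|<m.\tag{4.7}$$

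Plausibility is expressed by polynomial inequalities and finitely many real quantifiers. By the Tarski–Seidenberg theorem [3], $\tilde\tau$ is a semialgebraic function of the data. Let $G_i$ be independent standard Gaussian vectors, independent of $X$, and put $X_i^t=X_i+tG_i$. The map $t\mapsto\tilde\tau(X^t)$ is semialgebraic with finite range, so it is constant for small $t>0$. Let $\tau_0$ be this value, and let $\hat\tau$ be its least conditional median given $X$. Then

$$\mathbb P(|\hat\tau-\tau|\ge m)\le2\mathbb P(|\tau_0-\tau|\ge m)=2\lim_{t\downarrow0}\mathbb P(|\tilde\tau(X^t)-\tau|\ge m).\tag{4.8}$$

It remains to bound the probability that $\tau$ is not $m$-plausible for $X^t$, uniformly in small $t$.

*A description for the true change.* The sequence $X^t$ satisfies Assumption 1 with constant $C+1$. Indeed, conditionally on $X$, the variance of a sum over $B$ is at most $|B|$. Its conditional mean is the corresponding sum for an average of translates of $f$, and Minkowski's inequality applies to that sum.

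The marginals $P^t,Q^t$ have densities. Also $\liminf_{t\downarrow0}\|P^t-Q^t\|\ge b$, because the Kolmogorov–Smirnov distance is lower semicontinuous under weak convergence.

Boolean combinations of four half-spaces form a VC class. By the distribution-free uniform law of large numbers [13], for $N$ large in terms of $\eta$ and $d$ there are $N$-point empirical measures $P',Q'$ within $\eta$ of $P^t,Q^t$ on this class. Their atoms can be taken in general position. If $2\eta<b-b'$, then $\|P'-Q'\|\ge b'$ for small $t$.

We now construct a deterministic family $\mathcal T$ of test functions, of size bounded in terms of $N$ and $d$, with three properties:

1. Each $f\in\mathcal T$ satisfies (2.1) for $X^t$, with a constant $K(C+1)$.
2. Each $f\in\mathcal T$ is an average of indicators from the above VC class.
3. If $|\mu f-P'f|\le2\eta$ for all $f\in\mathcal T$, and $\mu$ gives mass at most $\eta$ to each hyperplane, then $\mu$ fits $P'$. The same holds for $Q'$.

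*Tests for Theorem 2(b).* Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, with $\mathbb 1_{[-1,1]}\le\chi\le\mathbb 1_{[-2,2]}$. For a strip $\Sigma$, let $\chi_\Sigma$ be the composition of $\chi$ with an affine form that maps $\Sigma$ onto $[-1,1]$. Thus $\mathbb 1_\Sigma\le\chi_\Sigma\le\mathbb 1_{\Sigma^*}$.

Consider the lines that meet $\mathcal N$ and have slopes in $S$. Let $\mathcal T$ contain the indicators of the open and closed half-planes that they bound. For nonparallel strips bounded by such lines, include also $\chi_{\Sigma_1}\chi_{\Sigma_2}$ and $\chi_{\Sigma_1}(1-\chi_{\Sigma_2})$.

Property 2 holds because $\chi$ is an average of indicators of intervals. The same observation and Lemma 2 show that $\chi(x)$ and $\chi(x)\chi(y)$ are integrals of half-plane indicators against finite signed measures. An affine change of variables preserves the total variation of these measures. Minkowski's inequality now gives property 1.

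For property 3, take $\eta\le\varepsilon/20$ and $N\ge2/\eta$. Then (F1) holds. A half-plane with slope in $S$ lies between two sets of the same $P'$-mass, each of which is a test half-plane, the empty set or the plane. So (F2) holds with $2\eta$.

For (F3), shrink each $\Sigma_i$ to the smallest parallel strip $\Sigma_i^0$ containing $\Sigma_i\cap\mathcal N$. This removes no $P'$-mass and at most $8\eta$ of $\mu$-mass, and $(\Sigma_i^0)^*\subset\Sigma_i^*$. If both new strips have positive width, their two test functions give (F3) with error at most $18\eta$. If some $\Sigma_i^0$ degenerates to a line or is empty, then $P'(\Sigma_i)\le\eta$, and (F2) gives both inequalities with error at most $5\eta$.

*Tests for Theorem 3.* Take the indicators of the closed half-spaces bounded by hyperplanes through $d$ atoms of $P'$, or through $d$ atoms of $Q'$, together with those of their pairwise symmetric differences. Property 2 is clear. Property 1 follows from $\mathbb 1_{H\triangle H'}=\mathbb 1_H+\mathbb 1_{H'}-2\mathbb 1_{H\cap H'}$.

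For property 3 we use Carathéodory's theorem in the dual space, as in [4]. Let $H=\{w\ge0\}$, with $w$ affine. For each atom $z$ of $P'$, choose a sign $\sigma_z$ with $\sigma_zw(z)\ge0$. When $N>d$, the affine functions obeying all these inequalities form a pointed polyhedral cone, and each of its extreme rays vanishes at exactly $d$ atoms. Hence $w=w_0+\dots+w_k$, where $k\le d$ and each $w_j$ spans such a ray.

Put $H_j=\{w_j\ge0\}$. Then $\bigcap_jH_j\subset H\subset\bigcup_jH_j$, and $P'(H_j\triangle H_0)\le2d/N$. Therefore

$$|\mu(H)-P'(H)|\le|\mu(H_0)-P'(H_0)|+\sum_{j=1}^k(\mu+P')(H_j\triangle H_0)\le2(d+1)\eta+\frac{4d^2}N.$$

This is at most $\varepsilon$ for small $\eta$ and large $N$. Open half-spaces follow by taking complements.

*Conclusion.* The bound is trivial for $m>n$, so let $m\le n$. Every block in the definition of $m$-plausibility of $\tau$ has length at least $\kappa m$ and lies on one side of $\tau$. It also has one end at $1$, $\tau$, $\tau+1$ or $n$.

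Apply Lemma 1 to each $f\in\mathcal T$, starting from each of these four points. Except with probability $Km^{-\rho}$, all the block averages are within $\eta$ of their means. By property 2, they are then within $2\eta$ of $P'f$ or $Q'f$, as appropriate.

Almost surely no hyperplane contains more than $d$ of the $X_i^t$. So property 3 applies once $\kappa m\ge d/\eta$, and $\tau$ is $m$-plausible. Smaller values of $m$ are covered by increasing $K$. Together with (4.7) and (4.8), this proves both theorems. □
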